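# Bounding the RNCME Error via a Single Pythagorean Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Neural Conditional Mean Embedding (RNCME) describes a learnware by a compressed estimate of its conditional mean embedding. Mao & Li (2026) bound its error by combining a Frank-Wolfe analysis with an external convergence theorem. We give a short proof that needs neither. Both the statistical error and the reduction error are controlled by one elementary fact: if each bounded increment has a nonpositive expected inner product with the sum before it, then the average of $T$ increments has size $O(T^{-1/2})$. The only other probabilistic tools are Markov's inequality and the law of large numbers. The proof covers the unchanged algorithm and recovers the whole theorem. It also removes the logarithmic factor and sharpens the statistical terms.

## 1. Introduction

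A learnware is a trained model together with a specification, through which a market can find the model without seeing its training data (Zhou, 2016). The RNCME specification of Mao & Li (2026) is built in two steps. A Conditional Mean Embedding (CME) $\mathcal U$ is estimated from $n$ samples, using $d$ neural features and a regularization parameter $\lambda$. The estimate is then compressed greedily into an operator $\widetilde{\mathcal U}$ with $m$ terms. Their main result, Theorem 3.4, is

$$
\|\mathcal U-\widetilde{\mathcal U}\|_{\rm HS}=O_p\left(\frac1{\sqrt{n\lambda}}+\sqrt\lambda+\frac1\lambda\sqrt{\frac{\ln m}{m}}\right).\tag{1}
$$

Their proof has two separate parts. For the compression step, it identifies the algorithm with Frank-Wolfe on a convex hull. It then uses four lemmas, on feasibility, diameter, curvature and descent, the last of which is imported from Jaggi (2013). For the estimation step, it cites the convergence theorem of Song et al. (2009).

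The first part can be shortened by adapting the known analysis of kernel herding (Phillips & Tai, 2017). This still leaves the statistical theorem to be proved. Such theorems are usually obtained by introducing a regularized population operator and bounding a bias and a variance separately, under a source condition. For RNCME this is unnecessary, because its input features are finite-dimensional. The normal equation expresses the statistical error through one centered average, which obeys the same inequality as the greedy residuals.

This paper contributes the following:

- We prove (1), including its statistical part, from one two-line lemma applied twice. No convex hull, curvature constant, duality gap or intermediate population operator appears.
- The same proof gives the sharper rate $O_p\big(n^{-1/2}+\lambda+1/(\lambda\sqrt m)\big)$.
- As a supplement, we give conditions under which the rate survives training the features on the estimation sample.

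Section 2 fixes the setting, Section 3 states the bound, and Section 4 examines its scope. Sections 5 and 6 review earlier work and conclude. The complete proof is Appendix A. Appendix B concerns only the supplement.

## 2. Preliminaries

We recall the objects of Mao & Li (2026), starting with notation.

### 2.1. Notations

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. copies of $(X,Y)\in\mathcal X\times\mathcal Y$. The output kernel $k_{\mathcal Y}$ has RKHS $\mathcal G$ and feature map $\psi$. The input feature map is $\phi=\phi_\theta:\mathcal X\to\mathbb R^d$. Both maps are strongly measurable. As in the original proof, which applies a fixed-kernel theorem, $\phi$ is held fixed when probabilities are taken. Section 4.3 relaxes this.

For $g\in\mathcal G$ and a row vector $q\in\mathbb R^{1\times d}$, the operator $gq:\mathbb R^d\to\mathcal G$ sends $u$ to $(qu)g$. We use the standard rules

$$
\langle gq,g'r\rangle_{\rm HS}=\langle g,g'\rangle_{\mathcal G}\langle q,r\rangle,\qquad \|AM\|_{\rm HS}\leqslant\|A\|_{\rm HS}\|M\|_{\rm op}.\tag{2}
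$$

### 2.2. Conditional Mean Embedding

Let $C_{XX}=\mathbb E[\phi(X)\phi(X)^{\rm T}]$ and $C_{YX}=\mathbb E[\psi(Y)\phi(X)^{\rm T}]$. Write $\widehat C_{XX}$ and $\widehat C_{YX}$ for the corresponding sample averages. The CME and its estimate are

$$
\mathcal U=C_{YX}C_{XX}^{-1},\qquad
\widehat{\mathcal U}=\widehat C_{YX}(\widehat C_{XX}+\lambda I)^{-1}=\sum_{i=1}^n\psi(y_i)q_i,
$$

where $q_i=\frac1n\phi(x_i)^{\rm T}(\widehat C_{XX}+\lambda I)^{-1}$.

Let $\kappa$ and $\widehat\kappa$ be the smallest eigenvalues of $C_{XX}$ and $\widehat C_{XX}$. The definition of $\mathcal U$ presupposes $\kappa>0$. Section 4.1 covers the pseudoinverse reading as well.

### 2.3. The Reduced Set

Let $B_X$ bound $\|\phi\|$, and put $\rho=B_X/\lambda$. For $t=0,\dots,m-1$, the algorithm computes

$$
h_t(v)=\sum_{i=1}^nq_ik_{\mathcal Y}(y_i,v)-\frac1t\sum_{j=1}^tr_jk_{\mathcal Y}(v_j,v),\tag{3}
$$

$$
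v_{t+1}\in\underset{v\in\mathcal Y}{\arg\max}\,\|h_t(v)\|,\qquad r_{t+1}=\rho\,\frac{h_t(v_{t+1})}{\|h_t(v_{t+1})\|}.\tag{4}
$$

The second term of (3) is omitted at $t=0$, and we read $0/0$ as $0$ in (4). The RNCME is $\widetilde{\mathcal U}=\frac1m\sum_{j=1}^m\psi(v_j)r_j$.

## 3. The Error of Reduced Neural CME

We work under the boundedness assumption of Mao & Li (2026).

**Assumption 3.1.** There are $B_X,B_Y>0$ with $\|\phi(x)\|\leqslant B_X$ and $\|\psi(y)\|_{\mathcal G}\leqslant B_Y$ for all $x$ and $y$.

The bound involves the residual operators and their average,

$$
\xi_i=\big(\psi(y_i)-\mathcal U\phi(x_i)\big)\phi(x_i)^{\rm T},\qquad \bar\xi=\frac1n\sum_{i=1}^n\xi_i=\widehat C_{YX}-\mathcal U\widehat C_{XX}.
$$

**Theorem 3.2.** *Under Assumption 3.1, for every sample, every $\lambda>0$ and every $m\geqslant1$,*

$$
\|\mathcal U-\widetilde{\mathcal U}\|_{\rm HS}\leqslant
\underbrace{\frac{\|\bar\xi\|_{\rm HS}+\lambda\|\mathcal U\|_{\rm HS}}{\widehat\kappa+\lambda}}_{\text{statistical part}}
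+\underbrace{\frac{2B_XB_Y}{\lambda\sqrt m}}_{\text{reduction part}}.\tag{5}
$$

*Moreover, for each $\delta\in(0,1)$ there are $K$ and $n_0$ such that the following holds for every $n\geqslant n_0$. With probability at least $1-\delta$, simultaneously for all $\lambda$ and $m$,*

$$
\|\mathcal U-\widetilde{\mathcal U}\|_{\rm HS}\leqslant K\,\frac{n^{-1/2}+\lambda}{1+\lambda}+\frac{2B_XB_Y}{\lambda\sqrt m}.\tag{6}
$$

*In particular, (1) holds.*

As usual, (1) is read for $m\geqslant2$, so that its logarithm is positive.

*Proof Sketch.* Expanding a square shows that $T$ increments of norm at most $b$, with nonpositive cross terms, have an average of size at most $b/\sqrt T$. For the increments $\widehat{\mathcal U}-\psi(v_t)r_t$, the greedy rule makes the cross terms nonpositive, and the average is the reduction error. For the increments $\xi_i$, independence makes the cross terms vanish in expectation. The normal equation then converts their average into the statistical error. Appendix A gives every step.

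## 4. The Scope of the Bound

Nothing in this section is needed for Theorem 3.2.

### 4.1. Degenerate Cases and Inexact Search

**Singular Covariance** Suppose $C_{XX}$ is singular and $\mathcal U=C_{YX}C_{XX}^{+}$. Since $\mathbb E(u^{\rm T}\phi(X))^2=0$ for $u\in\ker C_{XX}$, the features lie almost surely in the range $L$ of $C_{XX}$. So do all $q_i^{\rm T}$ and $r_j^{\rm T}$. Hence $\mathcal U$, $\widehat{\mathcal U}$ and $\widetilde{\mathcal U}$ vanish on $L^\perp$, and the theorem applies almost surely with $L$ in place of $\mathbb R^d$.

**Small Samples** One may take $n_0=1$. Indeed, $\widehat C_{YX}$ vanishes on $\ker\widehat C_{XX}$, so $\|\widehat{\mathcal U}\|_{\rm HS}\leqslant\|\widehat C_{YX}\widehat C_{XX}^{+}\|_{\rm HS}$. The right side is a finite random variable that does not depend on $\lambda$. The factor multiplying $K$ in (6) is at least $n^{-1/2}$, so enlarging $K$ covers any finite set of sample sizes.

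**Inexact Search** The proof uses the maximization in (4) only through $\|h_t(v_{t+1})\|\geqslant\max_i\|h_t(y_i)\|$. The bound therefore also holds for any monotone local search started at the best observed label.

### 4.2. Dependence on the Feature Distribution

Our constants depend on $\kappa$. Some such dependence is unavoidable in (1). Its constant and sample-size threshold cannot depend only on $\delta$, $B_X$, $B_Y$ and the source norm $\|C_{YX}C_{XX}^{-3/2}\|_{\rm HS}$ of Song et al. (2009).

To see this, let $X$ be uniform on $\{1,\dots,d\}$ with $d=n^3$, and let $\phi(x)=e_x$. Let $Y$ be an independent uniform sign, with $\psi(y)=y$. Then $B_X=B_Y=1$ and $C_{YX}=\mathcal U=0$. With probability at least $1-1/n$ the inputs are distinct, and then $\|\widehat{\mathcal U}\|_{\rm HS}=\sqrt n/(1+n\lambda)$.

Take $\lambda=n^{-1/2}$ and $m=n^2$. By the reduction bound (7), the total error is at least $1/2-2/\sqrt n$, whereas the rate in (1) tends to zero.

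### 4.3. Training the Feature Map on the Same Sample

Features trained beforehand on independent data are covered by conditioning on those data. If the estimation sample is also used for training, boundedness alone cannot imply (1).

For example, let $X$ be uniform on $[0,1]$, with $Y$, $\psi$, $\lambda$ and $m$ as above. Define a scalar feature by $\phi(x_i)=y_i$ and $\phi=1$ elsewhere. Then $\mathcal U=0$, but $\widehat{\mathcal U}=1/(1+\lambda)\to1$, while the reduction error tends to zero.

Inequality (5), however, holds however $\phi$ was chosen. This gives the following extension, proved in Appendix B.

**Proposition 4.1.** *Let $\theta$ range over a fixed compact box in $\mathbb R^p$, with Assumption 3.1 holding uniformly in $\theta$. Suppose the partial derivatives of $\theta\mapsto\phi_\theta(x)$ up to order $p$ are continuous and bounded uniformly in $(x,\theta)$. Let $\widehat\theta$ be any measurable function of the sample with $1/\kappa(\widehat\theta)=O_p(1)$. Then (6) and (1) hold for $\phi_{\widehat\theta}$, with the population moments evaluated at $\widehat\theta$.*

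The smoothness condition holds for a linear layer with sigmoid activation and bounded inputs and weights.

## 5. Related Work

**Greedy Approximation** The algorithm and the bound (1) are due to Mao & Li (2026). The algorithm is a vector-weighted form of kernel herding (Chen et al., 2010), whose relation to Frank-Wolfe was established by Bach et al. (2012). Lacoste-Julien et al. (2015) showed that herding with uniform weights incurs no logarithmic loss, and Phillips & Tai (2017, Section 2) gave a direct proof by expanding a square. The latter is the closest predecessor of Appendix A.2, which adapts that argument to vector weights. The underlying inequality is older, and appears in approachability (Blackwell, 1956) and in the perceptron analysis (Novikoff, 1962).

**Conditional Mean Embedding** The statistical rate quoted in (1) comes from Song et al. (2009). Grünewälder et al. (2012) interpreted the estimator as vector-valued ridge regression. Later analyses, including Li et al. (2022) and Moskvichev et al. (2026), pass through the operator $C_{YX}(C_{XX}+\lambda I)^{-1}$. They allow infinite-dimensional input features, a harder setting that RNCME does not require. Our identity (8) is the textbook ridge error identity, and parametric rates for finite-rank kernels are well known (see, e.g., Dicker et al., 2016). We claim no novelty for these ingredients. Our contribution is to show that this identity and the herding inequality suffice for the whole RNCME theorem.

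## 6. Conclusion

The RNCME error bound follows from the normal equation and one inequality for sums in a Hilbert space. The greedy rule supplies the hypothesis of that inequality for the reduction error, and independence supplies it for the statistical error. The resulting proof is self-contained and gives a sharper bound for the same algorithm.

## A. The Details of the Error Bound

### A.1. A Lemma for Both Errors

**Lemma A.1.** *Let $Z_1,\dots,Z_T$ be random or deterministic vectors in a Hilbert space with $\|Z_t\|\leqslant b$. Put $S_t=Z_1+\dots+Z_t$ and $S_0=0$. If $\mathbb E\langle S_t,Z_{t+1}\rangle\leqslant0$ for all $t<T$, then $\mathbb E\|S_T/T\|^2\leqslant b^2/T$.*

*Proof.* We have $\|S_{t+1}\|^2-\|S_t\|^2=2\langle S_t,Z_{t+1}\rangle+\|Z_{t+1}\|^2$, whose expectation is at most $b^2$. Sum over $t<T$ and divide by $T^2$. $\square$

### A.2. The Proof of Theorem 3.2

*Proof.* **Reduction error.** Fix the sample. Since $\|(\widehat C_{XX}+\lambda I)^{-1}\|_{\rm op}\leqslant1/\lambda$, we have $\sum_i\|q_i\|\leqslant\rho$. Thus the increments $Z_t=\widehat{\mathcal U}-\psi(v_t)r_t$ have norm at most $2\rho B_Y$.

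By (2) and (3), their partial sums satisfy $\langle S_t,\psi(v)r\rangle_{\rm HS}=t\langle h_t(v),r\rangle$ for all $v$ and $r$. Hence Cauchy-Schwarz and (4) give

$$
\langle S_t,\widehat{\mathcal U}\rangle_{\rm HS}
=t\sum_{i=1}^n\langle h_t(y_i),q_i\rangle
\leqslant t\rho\,\|h_t(v_{t+1})\|
=\langle S_t,\psi(v_{t+1})r_{t+1}\rangle_{\rm HS}.
$$

This says that $\langle S_t,Z_{t+1}\rangle_{\rm HS}\leqslant0$. As $S_m/m=\widehat{\mathcal U}-\widetilde{\mathcal U}$, Lemma A.1 yields

$$
\|\widehat{\mathcal U}-\widetilde{\mathcal U}\|_{\rm HS}\leqslant\frac{2B_XB_Y}{\lambda\sqrt m}.\tag{7}
$$

**Statistical error.** Subtracting $\mathcal U(\widehat C_{XX}+\lambda I)$ from both sides of $\widehat{\mathcal U}(\widehat C_{XX}+\lambda I)=\widehat C_{YX}$ gives

$$
\widehat{\mathcal U}-\mathcal U=(\bar\xi-\lambda\,\mathcal U)(\widehat C_{XX}+\lambda I)^{-1}.\tag{8}
$$

The inverse has operator norm $1/(\widehat\kappa+\lambda)$. So (7), (8) and the triangle inequality prove (5).

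The $\xi_i$ are independent, have mean $C_{YX}-\mathcal UC_{XX}=0$, and have norm at most $b=B_X(B_Y+B_X\|\mathcal U\|_{\rm HS})$. Their cross terms therefore have mean zero, and Lemma A.1 gives $\mathbb E\|\bar\xi\|_{\rm HS}^2\leqslant b^2/n$. Also $\widehat\kappa\to\kappa$ in probability, by the law of large numbers for the $d^2$ entries of $\widehat C_{XX}$. Together with Markov's inequality, this shows that for all large $n$ the event

$$
\|\bar\xi\|_{\rm HS}\leqslant b\sqrt{2/(n\delta)},\qquad\widehat\kappa\geqslant\kappa/2
$$

has probability at least $1-\delta$. The event involves neither $\lambda$ nor $m$. On it, $\widehat\kappa+\lambda\geqslant\min\{\kappa/2,1\}(1+\lambda)$, so (5) implies (6).

Finally, (6) implies (1), because $1+\lambda\geqslant\sqrt\lambda$ and $\ln m\geqslant\ln2$. $\square$

## B. The Proof of the Trained-Feature Proposition

*Proof.* Rescale the box to $[0,1]^p$. Any continuously differentiable Hilbert-valued function on $[0,1]$ satisfies $\|F(s)\|\leqslant\|F(u)\|+\int_0^1\|F'\|$. Integrating over $u$, and applying the result to each coordinate in turn, gives the standard Sobolev inequality for $C^p$ functions:

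$$
\sup_\theta\|F(\theta)\|\leqslant\sum_{J\subseteq\{1,\dots,p\}}\int_{[0,1]^p}\|\partial_JF(\theta)\|\,d\theta.
$$

Here $\partial_J$ differentiates once in each coordinate of $J$.

Apply this to $\Delta_{XX}=\widehat C_{XX}-C_{XX}$ and $\Delta_{YX}=\widehat C_{YX}-C_{YX}$ as functions of $\theta$. Bounded derivatives allow differentiation under the expectation. Each $\partial_JF(\theta)$ is therefore an average of $n$ independent, centered, uniformly bounded vectors. By Lemma A.1 and Fubini's theorem, both suprema have expectation $O(n^{-1/2})$.

At $\theta=\widehat\theta$ we have

$$
\|\mathcal U\|_{\rm HS}\leqslant\frac{B_XB_Y}{\kappa},\qquad
\bar\xi=\Delta_{YX}-\mathcal U\Delta_{XX},\qquad
\widehat\kappa\geqslant\kappa-\|\Delta_{XX}\|_{\rm HS}.
$$

Since $1/\kappa=O_p(1)$, the quantities $\|\mathcal U\|_{\rm HS}$, $\sqrt n\,\|\bar\xi\|_{\rm HS}$ and $1/\widehat\kappa$ are all $O_p(1)$ as $n\to\infty$. Substituting them into (5) gives (6), and hence (1). $\square$
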